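# Generic recovery of 3D magnetic resonance images beyond the slice-count barrier using a coupled Tucker model and one tilted scan

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the noiseless recovery of an $I\times J\times K$ tensor with multilinear ranks $(R_1,R_2,R_3)$ from three scans having $I_1$, $J_2$ and $K_3$ thick slices. For axis-aligned scans, Prévost and Odille gave sufficient conditions for generic recovery, and showed that recovery fails once every rank exceeds the corresponding slice count. We first give necessary and sufficient conditions in their setting. We then pass this barrier, without additional measurements, by tilting the averaging direction of the third scan. Assume that each dimension is at most the product of the two other slice counts, and that any $K_3$ columns of the third degradation matrix are independent. For almost every tilt, a generic tensor beyond the barrier is then recovered by three SVDs and one least-squares problem whenever

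$$(R_1-I_1)(R_2-J_2)R_3\le (I-I_1)(J-J_2)(K_3-1).$$

If the first two scans are ideal low-pass, the same inequality with $K_3$ in place of $K_3-1$ is necessary. For cubes of side $n$ and a downsampling ratio $d\le\sqrt n$, the largest generically recoverable common rank grows from $n/d$ to order $n/d^{1/3}$. This last result also holds for block averaging.

## I. INTRODUCTION

Thin slices are expensive in magnetic resonance imaging (MRI). Multi-frame super-resolution therefore acquires a few scans with thick slices and fuses them into one isotropic volume. The scans usually contain fewer numbers than the volume, so exact recovery requires a model of the image.

Prévost and Odille [1] used the Tucker model, with three scans each degraded along one coordinate axis. Their analysis builds on that of Prévost, Usevich, Comon and Brie [2] for hyperspectral images. By [1, Theorem III.2], a generic image is recoverable if at least one of $R_1\le I_1$, $R_2\le J_2$, $R_3\le K_3$ holds and

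$$\begin{gathered}R_1\le \min(R_3,K_3)R_2,\qquad R_2\le\min(R_3,K_3)R_1,\\ R_3\le\min(R_1,I_1)\min(R_2,J_2).\end{gathered}\tag{1}$$

It is not recoverable if $R_1>I_1$, $R_2>J_2$ and $R_3>K_3$. We call this obstruction the *slice-count barrier*. The remaining ranks were not decided in [1], and other scan orientations were proposed there as future work.

Related guarantees have a similar limit. The reconstruction formulas of Caiafa and Cichocki [3] and Zhang [4] need each rank to be at most the compressed size of its mode. Wang et al. [5, Theorem 3.2] allow a non-separable blur in hyperspectral fusion, but their conditions also keep the spatial ranks within the low-resolution sizes. Kanatsoulis et al. [6] treat slab sampling under a different prior, low canonical polyadic rank. On the acquisition side, rotated slice stacks [7] and tilted view angles [8] are established techniques. We know of no recovery threshold for the Tucker model with such scans.

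This paper improves the theorem of [1] in two ways. For aligned scans, we determine the recoverable region exactly, for all degradation matrices of full row rank. Our main result, Theorem III.5, then shows that the barrier is caused by the alignment. Under a size condition, and for a full-spark third scan, almost every tilt of that scan gives recovery far beyond the barrier. When the first two scans are ideal low-pass or generic, the threshold we obtain is exact for tilts along one axis. For tilts along two axes, it is within one slice of a necessary counting condition.

The rest of this section fixes notation. Section II describes the model and the algorithm. Section III proves the recovery theorems, and Section IV evaluates the resulting rank limits.

### A. Basic notation

We keep the conventions of [1]. The symbols $\boxtimes$ and $\otimes$ denote the Kronecker and tensor products, $\bullet_p$ the mode-$p$ product, and $\operatorname{vec}$ column-major vectorization. The rows of the unfolding $\mathbf Y^{(p)}$ are the mode-$p$ fibers of $\mathcal Y$. The matrix $\operatorname{tSVD}_R(\mathbf Y)$ holds $R$ leading right singular vectors of $\mathbf Y$. We write $\mathbf A^{\mathsf H}$ for the conjugate transpose, $\mathbf A^\dagger$ for the pseudoinverse, $\mathbf e_j$ for a coordinate vector, and $[n]=\{1,\dots,n\}$.

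Two standard facts will be used. A nonzero rational function with complex coefficients is defined and nonzero at almost every real point. A nonzero Laurent polynomial is nonzero at almost every point of the unit torus, and has finitely many zeros if it has one variable.

### B. Tensor decompositions

We write $[\![\mathcal G;\mathbf U,\mathbf V,\mathbf W]\!]=\mathcal G\bullet_1\mathbf U\bullet_2\mathbf V\bullet_3\mathbf W$. The *mode-$p$ space* of a tensor is the span of its mode-$p$ fibers. The dimensions of the three mode spaces are the multilinear ranks, and a mode product cannot increase them.

The multilinear ranks of any tensor satisfy

$$R_1\le R_2R_3,\qquad R_2\le R_1R_3,\qquad R_3\le R_1R_2.\tag{2}$$

Throughout, $R=(R_1,R_2,R_3)$ is a triple of positive integers satisfying (2), with $R_1\le I$, $R_2\le J$ and $R_3\le K$.

## II. SUPER-RESOLUTION WITH A TILTED SCAN

### A. The image reconstruction problem

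Let $\mathcal Z\in\mathbb R^{I\times J\times K}$ be the unknown image. The degradation matrices $\mathbf D_1\in\mathbb R^{I_1\times I}$, $\mathbf D_2\in\mathbb R^{J_2\times J}$ and $\mathbf D_3\in\mathbb R^{K_3\times K}$ are known and have full row rank, with $I_1<I$, $J_2<J$ and $K_3<K$. The $k$th column of $\mathbf D_3$ is $\mathbf d_k$.

Sub-voxel translations are defined by Fourier interpolation. For a length $n$, let $\nu_j=2j-n-1$ for $j\in[n]$, and let $\boldsymbol\Phi_n$ be the unitary matrix with entries $(\boldsymbol\Phi_n)_{aj}=n^{-1/2}e^{\pi\mathrm i a\nu_j/n}$. For complex $x\ne0$ and real $\tau$, put

$$\mathbf E_n(x)=\boldsymbol\Phi_n\operatorname{diag}(x^{\nu_1},\dots,x^{\nu_n})\boldsymbol\Phi_n^{\mathsf H},\qquad \mathbf T_n(\tau)=\mathbf E_n(e^{-\pi\mathrm i\tau/n}).$$

The matrix $\mathbf T_n(\tau)$ translates by $\tau$ voxels, with a periodic boundary for odd $n$ and an antiperiodic one for even $n$. It is real because the $\nu_j$ are symmetric about zero.

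Given a known *tilt* $\theta=(\theta_1,\theta_2)\in\mathbb R^2$, we observe

$$\mathcal Y_1=\mathcal Z\bullet_1\mathbf D_1,\qquad \mathcal Y_2=\mathcal Z\bullet_2\mathbf D_2,\qquad \mathcal Y_3=\mathcal A_\theta(\mathcal Z),\tag{3}$$

where

$$\mathcal A_\theta(\mathcal Z)_{:,:,\ell}=\sum_{k=1}^K(\mathbf D_3)_{\ell k}\,\mathbf T_I(k\theta_1)\,\mathcal Z_{:,:,k}\,\mathbf T_J(k\theta_2)^{\mathsf T},\qquad \ell\in[K_3].$$

The third scan thus averages along oblique lines. This shear is an idealized model of view-angle tilting [8]. The size of $\mathcal Y_3$ does not depend on $\theta$. For $\theta=0$ we have $\mathcal Y_3=\mathcal Z\bullet_3\mathbf D_3$, and (3) is the noiseless model of [1].

Three classes of degradation matrices will appear.

- An $r\times n$ matrix, with $n-r$ even, is *ideal low-pass* if its rows span the same complex space as the $r$ central columns of $\boldsymbol\Phi_n$. Its kernel is then invariant under every $\mathbf T_n(\tau)$.
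- $\mathbf D_3$ has *full spark* if any $K_3$ of its columns are independent. Almost every matrix has full spark. So do ideal low-pass matrices and untruncated Gaussian slice profiles of a common width with equally spaced centers, since their maximal minors are nonzero multiples of Vandermonde determinants.
- $\mathbf D_3$ is a *staircase* matrix if $K=dK_3$ for an integer $d$, and $(\mathbf D_3)_{\ell k}$ is zero for $k\le(\ell-1)d$ and nonzero for $(\ell-1)d<k\le\ell d$. Averaging over blocks of $d$ voxels is an example.

### B. Coupled Tucker reformulation

We assume that

$$\mathcal Z=[\![\mathcal G;\mathbf U,\mathbf V,\mathbf W]\!],\tag{4}$$

with $\mathcal G\in\mathbb R^{R_1\times R_2\times R_3}$, $\mathbf U\in\mathbb R^{I\times R_1}$, $\mathbf V\in\mathbb R^{J\times R_2}$ and $\mathbf W\in\mathbb R^{K\times R_3}$. A *solution* is a real tensor with multilinear ranks at most $R$ that gives the observations (3). We call $\mathcal Z$ *recoverable* if it is the only solution. A statement holds *generically* if it holds with probability one whenever $(\mathcal G,\mathbf U,\mathbf V,\mathbf W)$ has a jointly absolutely continuous distribution.

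Let $\mathsf U,\mathsf V,\mathsf W$ be the column spaces of the factors, and put

$$\mathsf U'=\mathsf U\cap\ker\mathbf D_1,\qquad\mathsf V'=\mathsf V\cap\ker\mathbf D_2,\qquad\mathsf W'=\mathsf W\cap\ker\mathbf D_3.$$

The *excess ranks* are

$$b_1=\max(R_1-I_1,0),\quad b_2=\max(R_2-J_2,0),\quad b_3=\max(R_3-K_3,0).$$

The ranks lie beyond the slice-count barrier exactly when $b_1b_2b_3>0$. Finally, for $\{i,j,k\}=\{1,2,3\}$, let $\mathbf S_i$ be the vertical stack of $\mathbf Y_j^{(i)}$ and $\mathbf Y_k^{(i)}$.

### C. Proposed algorithm

Algorithm 1 adapts the two-step method of [1], [2]. The factors are taken from the first two scans only, because the tilt changes the mode spaces of the third.

---

**Algorithm 1**

**input:** $\mathcal Y_1,\mathcal Y_2,\mathcal Y_3$; $\mathbf D_1,\mathbf D_2,\mathbf D_3$; $\theta$; $R$. **output:** $\widehat{\mathcal Z}$.

1. Set $\widehat{\mathbf U}=\operatorname{tSVD}_{R_1}(\mathbf Y_2^{(1)})$, $\widehat{\mathbf V}=\operatorname{tSVD}_{R_2}(\mathbf Y_1^{(2)})$ and $\widehat{\mathbf W}=\operatorname{tSVD}_{R_3}(\mathbf S_3)$.
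2. Return $\widehat{\mathcal Z}=[\![\widehat{\mathcal G};\widehat{\mathbf U},\widehat{\mathbf V},\widehat{\mathbf W}]\!]$, where $\widehat{\mathcal G}$ minimizes
$$\|\mathcal Y_1-\widehat{\mathcal Z}\bullet_1\mathbf D_1\|_F^2+\|\mathcal Y_2-\widehat{\mathcal Z}\bullet_2\mathbf D_2\|_F^2+\|\mathcal Y_3-\mathcal A_\theta(\widehat{\mathcal Z})\|_F^2.$$

---

Step 2 is a linear least-squares problem with $R_1R_2R_3$ unknowns.

## III. EXACT RECOVERY ANALYSIS

We begin with criteria for a fixed image. We then evaluate them for generic images, first without tilt and then with it.

### A. Deterministic recovery

In part 1) below, sufficiency and the necessity of the second condition are due to [1, Theorem III.1]. The necessity of the conditions on $\mathbf S_i$ is the new point.

**Theorem III.1.** *Let $\mathcal Z$ in (4) have multilinear ranks exactly $R$.*

1) *Let $\theta=0$. Then $\mathcal Z$ is recoverable if and only if $\operatorname{rank}\mathbf S_i=R_i$ for $i=1,2,3$ and at least one of $\mathsf U',\mathsf V',\mathsf W'$ is zero. Otherwise the solutions contain an affine line.*

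2) *Let $\theta$ be arbitrary. If $\mathcal A_\theta$ is not injective on $\mathsf U'\otimes\mathsf V'\otimes\mathsf W$, the solutions contain an affine line. If it is injective there and*
$$\operatorname{rank}\mathbf Y_2^{(1)}=R_1,\qquad\operatorname{rank}\mathbf Y_1^{(2)}=R_2,\qquad\operatorname{rank}\mathbf S_3=R_3,\tag{5}$$
*then $\mathcal Z$ is recoverable and Algorithm 1 returns it.*

*Proof.* Every tensor in $\mathsf U\otimes\mathsf V\otimes\mathsf W$ has ranks at most $R$. Such a tensor is annihilated by the first two scans exactly when it lies in $\mathsf U'\otimes\mathsf V'\otimes\mathsf W$. The solutions inside $\mathsf U\otimes\mathsf V\otimes\mathsf W$ therefore form the affine space

$$\mathcal Z+\{\Delta\in\mathsf U'\otimes\mathsf V'\otimes\mathsf W:\ \mathcal A_\theta(\Delta)=0\}.\tag{6}$$

• *Proof of 2).* The first assertion follows from (6). Now assume (5). The rows of $\mathbf Y_2^{(1)}$ lie in the mode-1 space of every solution, and that space has dimension at most $R_1$. Hence they span it, and it equals $\mathsf U$. The same argument applies to $\mathsf V$ and $\mathsf W$. All solutions thus belong to (6), which is $\{\mathcal Z\}$ under injectivity. Step 1 of the algorithm finds bases of $\mathsf U,\mathsf V,\mathsf W$. The minimum in Step 2 is then zero, so the output is a solution.

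• *Proof of 1).* For $\theta=0$, the space (6) is $\mathcal Z+\mathsf U'\otimes\mathsf V'\otimes\mathsf W'$. If $\operatorname{rank}\mathbf S_i=R_i$ for all $i$, the preceding argument, applied to the rows of the $\mathbf S_i$, shows that there are no other solutions. This settles that case.

Suppose instead, by symmetry, that $\operatorname{rank}\mathbf S_1<R_1$. Choose $\mathbf y$ with $\mathbf S_1\mathbf y=0$ and $\mathbf Z^{(1)}\mathbf y\neq0$, and a nonzero $\mathbf x\in\ker\mathbf D_1$. The tensors

$$\mathcal Z_\lambda=\mathcal Z\bullet_1(\mathbf I_I+\lambda\,\mathbf x\mathbf y^{\mathsf T}),\qquad\lambda\in\mathbb R,$$

form an affine line. They have ranks at most $R$, being mode products of $\mathcal Z$. Their first observation is $\mathcal Y_1$ because $\mathbf D_1\mathbf x=0$. Their other observations are $\mathcal Y_2$ and $\mathcal Y_3$ because $\mathcal Y_2\bullet_1\mathbf y^{\mathsf T}=0$ and $\mathcal Y_3\bullet_1\mathbf y^{\mathsf T}=0$. $\square$

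### B. Generic recovery from aligned scans

**Lemma III.2.** *Let $\theta=0$. Generically, $\mathcal Z$ has multilinear ranks $R$, the spaces $\mathsf U',\mathsf V',\mathsf W'$ have dimensions $b_1,b_2,b_3$, and for $\{i,j,k\}=\{1,2,3\}$,*

$$\operatorname{rank}\mathbf Y_j^{(i)}=\min\big(R_i,(R_j-b_j)R_k\big),\qquad \operatorname{rank}\mathbf S_i=\min(R_i,R_jR_k-b_jb_k).$$

*Proof.* Almost every $\mathbf U$ has full column rank and satisfies $\operatorname{rank}\mathbf D_1\mathbf U=\min(R_1,I_1)=R_1-b_1$, since the map $\mathbf U\mapsto\mathbf D_1\mathbf U$ is onto. The same holds for $\mathbf V$ and $\mathbf W$, which gives the three dimensions.

Fix such factors and take $(i,j,k)=(1,2,3)$. The matrices $\mathbf Z^{(1)}$, $\mathbf Y_2^{(1)}$ and $\mathbf S_1$ have the form $\mathbf L\mathbf G^{(1)}\mathbf U^{\mathsf T}$, where $\mathbf L$ is, respectively,

$$\mathbf W\boxtimes\mathbf V,\qquad\mathbf W\boxtimes\mathbf D_2\mathbf V,\qquad\begin{bmatrix}\mathbf W\boxtimes\mathbf D_2\mathbf V\\ \mathbf D_3\mathbf W\boxtimes\mathbf V\end{bmatrix}.$$

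The first two have ranks $R_2R_3$ and $(R_2-b_2)R_3$. The third has kernel $\ker(\mathbf D_3\mathbf W)\otimes\ker(\mathbf D_2\mathbf V)$, hence rank $R_2R_3-b_2b_3$. For almost every core, $\operatorname{rank}\mathbf L\mathbf G^{(1)}=\min(R_1,\operatorname{rank}\mathbf L)$. We conclude by (2), symmetry and Fubini's theorem. $\square$

**Theorem III.3.** *Let $\theta=0$, and let $\mathbf D_1,\mathbf D_2,\mathbf D_3$ be any matrices of full row rank. If*

$$b_1b_2b_3=0\quad\text{and}\quad R_i\le R_jR_k-b_jb_k\ \text{ whenever }\{i,j,k\}=\{1,2,3\},\tag{7}$$

*then $\mathcal Z$ is generically recoverable. Otherwise, the solutions generically contain an affine line.*

*Proof.* Insert Lemma III.2 into Theorem III.1, part 1). $\square$

This decides the region left open in [1]. For example, let $I_1=J_2=3$, $K_3=30$ and $R_1=R_2=6$. Conditions (1) allow $R_3\le9$, whereas the true limit is $R_3\le27$.

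When $I_1=J_2=K_3$, the region (7) can also be reached from (1) by relabeling the modes. For such formats the only restriction is $b_1b_2b_3=0$, and we now remove it.

### C. Generic recovery with a tilted scan

We say that equally sized matrices $\mathbf C_1,\dots,\mathbf C_K$ are *$c$-independent* if the horizontal concatenation $[\mathbf C_k]_{k\in S}$ has full column rank for every $S\subseteq[K]$ with $|S|\le c$. The key lemma shows that translations along one axis multiply $c$ by a ratio of dimensions. Powers of a diagonal matrix play a related role in the subspace designs of Guruswami and Kopparty [9]. Our proof uses the classical device of a one-parameter degeneration to coordinate vectors.

**Lemma III.4.** *Let $\mathbf C_1,\dots,\mathbf C_K$ be $c$-independent complex matrices, with $c\ge1$ an integer. Let $\mathsf N\subseteq\mathbb C^n$ be any subspace of dimension $m$, and let $1\le b\le m$. There exist $x\ne0$ and $\mathbf A\in\mathbb C^{n\times b}$, with columns in $\mathsf N$, such that the matrices*

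$$\mathbf C_k\boxtimes\mathbf E_n(x)^k\mathbf A,\qquad k\in[K],$$

*are $\lfloor cm/b\rfloor$-independent.*

*Proof.* **Step 1: reductions.** Choose $m$ rows of $\boldsymbol\Phi_n^{\mathsf H}$ forming a matrix $\boldsymbol\Pi$ that maps $\mathsf N$ bijectively onto $\mathbb C^m$. Then

$$\boldsymbol\Pi\,\mathbf E_n(x)=\mathbf X(x)\boldsymbol\Pi,\qquad\mathbf X(x)=\operatorname{diag}(x^{\mu_1},\dots,x^{\mu_m}),$$

for some integers $\mu_1<\dots<\mu_m$. Every $\mathbf P\in\mathbb C^{m\times b}$ equals $\boldsymbol\Pi\mathbf A$ for some $\mathbf A$ with columns in $\mathsf N$. Left multiplication by $\mathbf I\boxtimes\boldsymbol\Pi$ cannot increase rank, so it suffices to treat the matrices $\mathbf C_k\boxtimes\mathbf X(x)^k\mathbf P$.

Fix $S=\{k_1<\dots<k_s\}\subseteq[K]$ with $sb\le cm$, and put

$$\mathbf F_S(x,\mathbf P)=\big[\mathbf C_{k_t}\boxtimes\mathbf X(x)^{k_t}\mathbf P\big]_{t\in[s]}.$$

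Its maximal minors are Laurent polynomials in $x$ and polynomials in $\mathbf P$. A finite product of nonzero such functions is nonzero. We may therefore choose $(x,\mathbf P)$ separately for each $S$.

We may also assume $c\le s$. Indeed, if $c>s$, replacing $c$ by $s$ preserves $sb\le cm$, because $b\le m$.

**Step 2: assigning coordinates.** For $p\in[b]$ and $t\in[s]$, define

$$j(p,t)=\left\lceil\frac{(p-1)s+t}{c}\right\rceil\in[m].$$

For fixed $p$, this is nondecreasing in $t$. The pairs $(p,t)$ with a given value of $j(p,t)$ correspond to at most $c\le s$ consecutive integers $(p-1)s+t$. Consequently:

$$\text{each value is taken by at most $c$ pairs $(p,t)$, and these have distinct $t$.}\tag{8}$$

**Step 3: making these coordinates dominant.** Fix $p$. For $j(p,1)\le j<j(p,s)$, let

$$\kappa_{p,j}=\tfrac12+\max\{k_t:\ j(p,t)\le j\}.$$

Then $k_t-\kappa_{p,j}$ is positive if $j<j(p,t)$ and negative otherwise. Define $h_p$ on the integers from $j(p,1)$ to $j(p,s)$ by

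$$h_p(j(p,1))=0,\qquad h_p(j+1)=h_p(j)-(\mu_{j+1}-\mu_j)\kappa_{p,j}.$$

For real $x>1$, let $\mathbf P(x)_{jp}=x^{h_p(j)}$ on this range, and let the other entries of column $p$ be zero.

The nonzero entries of column $p$ of $\mathbf X(x)^{k_t}\mathbf P(x)$ are $x^{\varphi(j)}$, where $\varphi(j)=k_t\mu_j+h_p(j)$. We have

$$\varphi(j+1)-\varphi(j)=(\mu_{j+1}-\mu_j)(k_t-\kappa_{p,j}).$$

Thus $\varphi$ has a unique maximum, at $j(p,t)$. After division by its largest entry, this column tends to $\mathbf e_{j(p,t)}$ as $x\to\infty$.

**Step 4: the limit.** After rescaling and reordering its columns, $\mathbf F_S(x,\mathbf P(x))$ tends to $[\mathbf C_{k_t}\boxtimes\mathbf e_{j(p,t)}]_{p,t}$. Up to row and column permutations, this limit is block diagonal, with one block for each value of $j$. By (8), each block concatenates at most $c$ matrices $\mathbf C_k$ with distinct indices. The limit therefore has full column rank, and so does $\mathbf F_S(x,\mathbf P(x))$ for large $x$. $\square$

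We now impose the size condition

$$I\le J_2K_3,\qquad J\le I_1K_3,\qquad K\le I_1J_2.\tag{9}$$

For a cube of side $n$ with downsampling ratio $d$, it reads $d\le\sqrt n$.

**Theorem III.5.** *Assume (9), and let $\mathbf D_1,\mathbf D_2,\mathbf D_3$ have full row rank.*

1) *If $b_1b_2b_3=0$, then $\mathcal Z$ is generically recoverable for every $\theta$.*

*For the remaining parts, assume $b_1b_2b_3>0$. Put $(n_1,n_2)=(I-I_1,J-J_2)$ and*

$$\Gamma(c)=\left\lfloor\frac{n_2}{b_2}\left\lfloor\frac{n_1c}{b_1}\right\rfloor\right\rfloor.$$

2) *Generically, $\mathcal Z$ is recoverable and is returned by Algorithm 1 in each of the following cases:*

   a) *$\mathbf D_3$ has full spark, $b_1R_3\le n_1K_3$, and $\theta=(\theta_1,0)$ with $\theta_1$ outside a discrete set;*

   b) *$\mathbf D_3$ has full spark, $R_3\le\Gamma(K_3)$, and $\theta$ lies outside a null subset of $\mathbb R^2$;*

   c) *$\mathbf D_3$ is a staircase matrix, $R_3\le K_3\Gamma(1)$, and $\theta$ lies outside a null subset of $\mathbb R^2$.*

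3) *Let $\mathbf D_1$ and $\mathbf D_2$ be ideal low-pass. The solutions generically contain an affine line in each of the following cases:*

   a) *$b_1R_3>n_1K_3$ and $\theta_2=0$;*

   b) *$b_1b_2R_3>n_1n_2K_3$ and $\theta$ is arbitrary.*

4) *With $(n_1,n_2)=(I,J)$ instead, part 2) holds for almost every pair $(\mathbf D_1,\mathbf D_2)$, and part 3) holds for every pair.*

*Proof.* We first check the rank conditions (5). They do not involve $\mathcal Y_3$, so Lemma III.2 applies to them for every $\theta$.

If $b_1b_2=0$, then $R_3\le R_1R_2-b_1b_2$ by (2). Otherwise $R_1R_2-b_1b_2\ge I_1J_2\ge K\ge R_3$. Hence $\operatorname{rank}\mathbf S_3=R_3$ generically.

If $b_3>0$, then $R_1\le I\le J_2K_3\le J_2R_3$. Together with (2), this gives $R_1\le\min(R_2,J_2)R_3=(R_2-b_2)R_3$. Likewise $R_2\le(R_1-b_1)R_3$. Thus (5) holds generically whenever $b_3>0$.

• *Proof of 3).* Generically, $\mathsf U'\otimes\mathsf V'\otimes\mathsf W$ has dimension $b_1b_2R_3$. The kernels of $\mathbf D_1$ and $\mathbf D_2$ are translation invariant. Hence $\mathcal A_\theta$ maps this space into $\ker\mathbf D_1\otimes\ker\mathbf D_2\otimes\mathbb R^{K_3}$, of dimension $n_1n_2K_3$. If $\theta_2=0$, the image lies in $\ker\mathbf D_1\otimes\mathsf V'\otimes\mathbb R^{K_3}$, of dimension $n_1b_2K_3$. In either case the stated inequality excludes injectivity, and Theorem III.1 applies.

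• *Proof of 1).* If $b_3>0$, then $b_1b_2=0$. Generically $\mathsf U'\otimes\mathsf V'\otimes\mathsf W=0$, and Theorem III.1 applies.

Let $b_3=0$. Since $\operatorname{rank}\mathbf S_3=R_3$, every solution has mode-3 space $\mathsf W$. Let $\Delta$ be the difference of two solutions. Each mode-3 fiber of $\Delta\bullet_1\boldsymbol\Phi_I^{\mathsf H}\bullet_2\boldsymbol\Phi_J^{\mathsf H}$ has the form $\mathbf W\mathbf g_{ij}$. Translations are diagonal in these coordinates, so $\mathcal A_\theta(\Delta)=0$ gives

$$\mathbf D_3\operatorname{diag}(z_{ij},z_{ij}^2,\dots,z_{ij}^K)\,\mathbf W\mathbf g_{ij}=0,$$

where $z_{ij}$ has modulus one and depends only on $\theta,i,j$. The matrix to the left of $\mathbf W$ has rank $K_3\ge R_3$. Its product with almost every $\mathbf W$ therefore has full column rank. Generically, all $\mathbf g_{ij}$ vanish and $\Delta=0$.

• *Proof of 2).* For $\mathbf A\in\mathbb C^{I\times b_1}$, $\mathbf B\in\mathbb C^{J\times b_2}$ and $\mathbf W\in\mathbb C^{K\times R_3}$, define

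$$\mathbf M(x,y;\mathbf A,\mathbf B,\mathbf W)=\sum_{k=1}^K(\mathbf d_k\mathbf W_{k,:})\boxtimes\mathbf E_J(y)^k\mathbf B\boxtimes\mathbf E_I(x)^k\mathbf A.$$

With $x_\theta=e^{-\pi\mathrm i\theta_1/I}$ and $y_\theta=e^{-\pi\mathrm i\theta_2/J}$, we have

$$\operatorname{vec}\mathcal A_\theta([\![\mathcal H;\mathbf A,\mathbf B,\mathbf W]\!])=\mathbf M(x_\theta,y_\theta;\mathbf A,\mathbf B,\mathbf W)\operatorname{vec}\mathcal H.\tag{10}$$

Call a complex tuple $(x,y,\mathbf A,\mathbf B,\mathbf W_0)$, with $xy\ne0$, a *witness* if $\mathbf D_1\mathbf A=0$, $\mathbf D_2\mathbf B=0$, and $\mathbf M$ has full column rank at this tuple.

**A witness suffices.** Fix its three matrices. Some maximal minor of $\mathbf M$ is then a nonzero Laurent polynomial in $(x,y)$. It is nonzero at $(x_\theta,y_\theta)$ for almost every $\theta$. If the witness has $y=1$, the minor is nonzero at $(x_\theta,1)$ for all $\theta_1$ outside a discrete set. Fix a tilt at which it is nonzero.

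Split $\mathbf U=[\mathbf U_0\ \ \mathbf U_1]$, where $\mathbf U_0$ has $I_1$ columns. For almost every $\mathbf U$, the matrix

$$\alpha(\mathbf U)=\mathbf U_1-\mathbf U_0(\mathbf D_1\mathbf U_0)^{-1}\mathbf D_1\mathbf U_1$$

is defined, and its columns form a basis of $\mathsf U'$. Moreover $\alpha([\mathbf D_1^\dagger\ \ \mathbf A])=\mathbf A$. Define $\beta(\mathbf V)$ in the same way. The chosen minor of $\mathbf M(x_\theta,y_\theta;\alpha(\mathbf U),\beta(\mathbf V),\mathbf W)$ is thus a nonzero rational function of $(\mathbf U,\mathbf V,\mathbf W)$, and is nonzero at almost every real point. By (10), $\mathcal A_\theta$ is generically injective on $\mathsf U'\otimes\mathsf V'\otimes\mathsf W$. Since (5) holds, Theorem III.1 gives the conclusion.

**Construction of a witness.** Let $\mathsf N_1$ and $\mathsf N_2$ be the complex kernels of $\mathbf D_1$ and $\mathbf D_2$. Their dimensions are $n_1\ge b_1$ and $n_2\ge b_2$. Let $\mathbf W_0$ consist of the columns of $\mathbf I_K$ indexed by a set $S$ of size $R_3$. Up to row and column permutations, $\mathbf M$ is then

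$$\big[\mathbf d_k\boxtimes\mathbf E_I(x)^k\mathbf A\boxtimes\mathbf E_J(y)^k\mathbf B\big]_{k\in S}.\tag{11}$$

In cases a) and b), the $\mathbf d_k$ are $K_3$-independent. Lemma III.4, applied with $\mathsf N_1$ and $b_1$, gives $x$ and $\mathbf A$ for which the matrices $\mathbf d_k\boxtimes\mathbf E_I(x)^k\mathbf A$ are $\lfloor n_1K_3/b_1\rfloor$-independent.

In case a), take $y=1$ and any $\mathbf B$ with independent columns in $\mathsf N_2$. Then (11) is a Kronecker product of two matrices of full column rank.

In case b), apply the lemma again to this family, with $\mathsf N_2$ and $b_2$. We obtain $y$ and $\mathbf B$ for which the blocks in (11) are $\Gamma(K_3)$-independent. Any $S$ gives a witness.

In case c), make the same two applications, starting from the $1$-independent scalars $\mathbf C_k=1$. The matrices $\mathbf E_I(x)^k\mathbf A\boxtimes\mathbf E_J(y)^k\mathbf B$ are then $\Gamma(1)$-independent. Since $R_3\le K_3\min(d,\Gamma(1))$, we can choose $S$ with at most $\Gamma(1)$ elements in each interval $((\ell-1)d,\ell d]$. Group the columns of (11) by these intervals, and its rows by the rows of $\mathbf D_3$. The matrix is block upper triangular. Each diagonal block concatenates nonzero multiples of at most $\Gamma(1)$ members of the family, so it has full column rank. Hence so does (11).

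• *Proof of 4).* For the converse, replace the two kernels by $\mathbb R^I$ and $\mathbb R^J$ in the proof of 3).

For recovery, repeat the construction above with $\mathsf N_1=\mathbb C^I$ and $\mathsf N_2=\mathbb C^J$. This gives a nonzero maximal minor of $\mathbf M(x,y;\mathbf A,\mathbf B,\mathbf W_0)$, with $y=1$ in case a). It remains to enforce the kernel constraints.

Let $\mathbf A'$ be the first $I_1$ rows of $\mathbf A$, and $\mathbf A''$ the other rows. Since $b_1\le I-I_1$, a small perturbation gives $\mathbf A''$ full column rank and keeps the minor nonzero. For $\mathbf D_1=[\mathbf D'\ \ \mathbf D'']$ with $\mathbf D'$ square and invertible, put

$$\mathbf A(\mathbf D_1)=\begin{bmatrix}-(\mathbf D')^{-1}\mathbf D''\mathbf A''\\ \mathbf A''\end{bmatrix}.$$

Then $\mathbf D_1\mathbf A(\mathbf D_1)=0$. Also, $\mathbf A(\mathbf D_1)=\mathbf A$ at the complex point $\mathbf D_1=[\mathbf I_{I_1}\ \ {-\mathbf A'(\mathbf A'')^\dagger}]$. Define $\mathbf B(\mathbf D_2)$ likewise. The minor of $\mathbf M(x,y;\mathbf A(\mathbf D_1),\mathbf B(\mathbf D_2),\mathbf W_0)$ is a nonzero rational function of $(\mathbf D_1,\mathbf D_2)$. Almost every real pair therefore has a witness. $\square$

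Let $\mathbf D_3$ have full spark, and let $\mathbf D_1,\mathbf D_2$ be ideal low-pass or generic, with the corresponding $(n_1,n_2)$. For a tilt along the first axis, parts 2a) and 3a) give the exact threshold $b_1R_3\le n_1K_3$.

For two axes, $b_1\le n_1$ implies $\lfloor n_1K_3/b_1\rfloor\ge n_1(K_3-1)/b_1$. For almost every tilt, therefore,

$$\begin{aligned}b_1b_2R_3&\le n_1n_2(K_3-1)&&\text{is sufficient,}\\ b_1b_2R_3&\le n_1n_2K_3&&\text{is necessary.}\end{aligned}\tag{12}$$

The second inequality is also sufficient when $b_1$ divides $n_1K_3$.

The dimension count shows more: $b_1b_2R_3\le IJK_3$ remains necessary if $\mathcal A_\theta$ is replaced by any linear map with $IJK_3$ outputs. For generic $\mathbf D_1,\mathbf D_2$, a tilted scan is thus within one slice of the best possible linear third measurement.

## IV. NUMERICAL EXAMPLES

The values in this section are computed from the theorems. No simulations are involved.

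### A. Cubic volumes

**Corollary IV.1.** *Let $I=J=K=n$ and $I_1=J_2=K_3=n/d$, where $d$ divides $n$ and $2\le d\le\sqrt n$. Let $\mathbf D_1,\mathbf D_2$ have full row rank, let $\mathbf D_3$ be a full-spark or staircase matrix, and let $R=(r,r,r)$.*

1) *For $\theta=0$, generic recovery holds if and only if $r\le n/d$.*

2) *For almost every $\theta$, it holds whenever $r\le n/\lceil d^{1/3}\rceil$. For every $\theta$, it fails whenever $r>n/d^{1/3}+n/d$.*

*Proof.* Part 1) is Theorem III.3. For part 2), the case $r\le n/d$ is Theorem III.5, part 1). Let $q=\lceil d^{1/3}\rceil$ and $n/d<r\le n/q$. Then

$$\frac{n_1}{b_1}=\frac{n_2}{b_2}=\frac{n-n/d}{r-n/d}\ge\frac nr\ge q.$$

Both $\Gamma(K_3)$ and $K_3\Gamma(1)$ are therefore at least $q^2n/d\ge n/q\ge r$, and part 2) of Theorem III.5 applies. Conversely, for $r>n/d$, part 4) requires $(r-n/d)^3\le(r-n/d)^2r\le n^3/d$. $\square$

Table I uses the volume size and the two downsampling ratios of the phantom experiments in [1].

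| Tilt | Degradation matrices | $d=4$ | $d=8$ |
|---|---|---|---|
| none, as in [1] | any | 56 | 28 |
| one axis | ideal low-pass | 128 | 89 |
| two axes | ideal low-pass | 156 | 121 |
| two axes | generic | 180 | 130 or 131 |
| two axes | block averaging | 140 to 180 | 112 to 131 |

TABLE I. Largest generically recoverable rank $(r,r,r)$ for $n=224$. The tilted rows hold for almost every tilt of the stated kind.

For instance, take $d=4$ and ideal low-pass scans, so that $n_1=n_2=168$. For $r=156$ we have $b_1=b_2=100$ and $\Gamma(56)=157\ge r$. For $r=157$ we have $101^2\cdot157>168^2\cdot56$.

### B. A gap to the counting bound

The necessary condition in (12) is not always sufficient. Take $I=J=8$, $I_1=J_2=4$, $K=3$, $K_3=2$ and $R=(7,7,3)$, with $\mathbf D_1,\mathbf D_2$ ideal low-pass. Then (9) holds, and $b_1b_2R_3=27\le32=n_1n_2K_3$.

Fix any tilt. Generically, the spaces $\mathbf T_I(k\theta_1)\mathsf U'$, $k=1,2,3$, are hyperplanes in the four-dimensional space $\ker\mathbf D_1$. They share a nonzero vector $\mathbf u$. Similarly, the spaces $\mathbf T_J(k\theta_2)\mathsf V'$ share a nonzero $\mathbf v$. For a nonzero $\boldsymbol\gamma\in\ker\mathbf D_3$, set

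$$\Delta_{:,:,k}=\gamma_k\,\mathbf T_I(-k\theta_1)\,\mathbf u\mathbf v^{\mathsf T}\,\mathbf T_J(-k\theta_2)^{\mathsf T}.$$

Since $\mathsf W=\mathbb R^3$, this is a nonzero element of $\mathsf U'\otimes\mathsf V'\otimes\mathsf W$, and $\mathcal A_\theta(\Delta)=0$. Generic recovery therefore fails for every tilt.

## V. CONCLUSION

We determined exactly when three aligned scans identify an image of given multilinear ranks. Under the size condition (9), and with a full-spark or staircase third scan, almost every tilt of that scan gives generic recovery beyond the slice-count barrier. With a full-spark third scan and ideal low-pass or generic first two scans, the threshold is exact for one tilt axis and is located within one slice for two.

The results concern noiseless data and a known tilt, modeled as a shear. They do not bound the sensitivity to noise, which beyond the barrier must grow as $\theta\to0$. Choosing a well-conditioned tilt, closing the gap in (12), and finding the exact threshold for block averaging remain open.
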